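\documentclass[10pt,conference]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\DeclareMathOperator{\SO}{SO}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\Sgn}{SGN}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cO}{\mathcal{O}}

\title{A Short Convergence Proof for Distributed Continuous-Time
Optimization on $\SO(3)$ over Connected Interaction Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
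We give a short proof of a theorem of Wang and Ren on a
signum--gradient protocol for distributed optimization on the rotation
group. The theorem states that, on a tree, all Filippov solutions stay
in a prescribed ball, agree within an explicit time, and then approach
the minimizer of the total cost exponentially. The original proof
partitions the agents into time-varying clusters, derives the cluster
dynamics, and contracts the tree. We replace these steps by one
summation-by-parts identity, evaluated at four test vectors, and the
convexity of the distance to a point. The argument does not use
acyclicity. It therefore proves the theorem on every connected
undirected graph, with the same radius, gain condition, settling-time
bound, and rate.
\end{abstract}

\section{Introduction}

Rigid bodies that must adopt one attitude, but that rank attitudes
differently, face a distributed optimization problem on $\SO(3)$: the
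sum of their private costs is to be minimized using only relative
measurements between neighbors. Signum coupling suits this task because
its strength does not fade as neighbors approach each other. With fixed
gains, it can overcome the mismatch between the local gradients and
enforce exact agreement.

In Euclidean space, Lin, Ren, and Farrell~\cite{lin} combined signum
coupling with local gradient descent. The coupling is a negative
subgradient of total variation on the graph, which acts as an exact
penalty for consensus~\cite{benameur,zhang}. In the absence of costs,
finite-time agreement has been studied on convex Riemannian
balls~\cite{chen} and on $\SO(3)$ in axis--angle
coordinates~\cite{wei}. For manifold-valued total variation flows on
continuous domains, Giacomelli, {\L}asica, and Moll~\cite{glm1,glm2}
proved energy inequalities, invariance of small balls, and finite
extinction times.

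Wang and Ren~\cite{wr} treat heterogeneous costs on $\SO(3)$ over trees.
Theirs is the only proof of their theorem that we know. Its main concern
is that the signum is set-valued on an edge whose endpoints coincide. To
eliminate these unknown values, the authors group coincident agents into
clusters and derive an equation for each cluster by a density-point
argument over all coincidence patterns. They obtain invariance by
differentiating the largest distance to the center along an outermost
cluster, and consensus by counting the leaves of the contracted tree.
Graphs with cycles are left open.

We keep the unknown values instead of eliminating them. Every property
of the coupling that we need then follows from the summation-by-parts
identity~\eqref{eq:parts} by a choice of test vector.

\emph{This note makes three contributions.}

(i)~We prove invariance with a continuously differentiable penalty for
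leaving the ball. When its gradient is the test vector, every edge term
has the right sign, whatever values the signum takes; see
Lemma~\ref{lem:mono} and Step~1 of the proof of Theorem~\ref{thm:main}.

(ii)~We prove finite-time consensus without clusters. Testing with the
velocity gives an energy identity whose dissipation is the squared norm
of the coupling vector. Testing with the gradient of the distance to a
point between two disagreeing neighbors bounds that norm from below; see
Lemma~\ref{lem:gap} and Step~2.

(iii)~A constant test vector gives the motion after consensus, as
in~\cite{wr}. We thus recover all of \cite[Theorem~1]{wr}, and the same
proof covers all connected graphs; see Theorem~\ref{thm:main} and
Remark~\ref{rem:tree}.

The protocol, the statement for trees, and the disagreement function $W$
are due to~\cite{wr}. So are three routine steps that we prove again for
completeness: the inclusion in Lemma~\ref{lem:incl} (compare the
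calculus of~\cite{paden}), the Lipschitz estimate
behind~\eqref{eq:drift}, and Step~3. Two further ideas are classical.
The penalty in Step~1 is a form of Stampacchia's truncation method for
maximum principles~\cite[Ch.~10]{brezisFA}. The principle in Step~2,
that any subgradient may be used in the chain rule along a trajectory,
appears in~\cite[Lemme~3.3]{brezis} and in nonsmooth Lyapunov
theory~\cite{bacciotti,cortes}; we verify the instance we need directly.

\section{Preliminaries}

\subsection{Geometry of $\SO(3)$}

For $\xi\in\RR^3$, let $\xi^\wedge$ be the matrix of
$\eta\mapsto\xi\times\eta$, and let $\vee$ invert $\wedge$. A curve with
$\dot R=R\omega^\wedge$ has body velocity $\omega$. We use the
bi-invariant metric in which its speed is $\|\omega\|$, and write $d$
for the distance. The body gradient $\nabla_Rf\in\RR^3$ is defined by
$\frac{d}{dt}f(R)=\omega^\top\nabla_Rf$.

We recall some textbook facts~\cite{docarmo,tron}. With this metric,
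$\SO(3)$ is the three-sphere of radius $2$ with antipodes identified.
Its unit-speed geodesics are $s\mapsto R\exp(su^\wedge)$ with $\|u\|=1$,
and they have constant body velocity $u$. Two points of a closed ball of
radius less than $\pi/2$ are less than $\pi$ apart, and the minimizing
geodesic between them lies in the ball. For $d(R,Q)<\pi$, the vector
\[
e(R,Q):=(\log(R^\top Q))^\vee=-e(Q,R)
\]
is smooth in $(R,Q)$ and has norm $d(R,Q)$. If also $R\ne Q$, then
$\hat e(R,Q):=e(R,Q)/d(R,Q)$ is the body velocity of the minimizing
geodesic from $R$ to $Q$. The first-variation formula therefore reads
\begin{equation}
\tfrac{d}{dt}\,d(R,Q)=\hat e(R,Q)^\top(\omega_Q-\omega_R).
\label{eq:var}
\end{equation}
In particular, $d(Q,\cdot)$ has the unit gradient $\hat e(Q,R)$ at $R$.

For $z\ne0$ put $\sgn(z):=z/\|z\|$ and $\Sgn(z):=\{\sgn(z)\}$. Put
$\sgn(0):=0$, and let $\Sgn(0)$ be the closed unit ball of $\RR^3$. The
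next lemma is the familiar convexity of distance on a hemisphere.

\begin{lemma}[Monotone gradients]\label{lem:mono}
Let $\cB$ be a closed ball of radius less than $\pi/2$, let $Q\in\cB$,
and let $\varphi=\chi(d(Q,\cdot))$ with $\chi$ convex and nondecreasing.
If $\varphi$ is differentiable at $R,R'\in\cB$, then
\[
u^\top(\nabla_{R'}\varphi-\nabla_R\varphi)\ge0
\quad\text{for all }u\in\Sgn(e(R,R')).
\]
\end{lemma}

\begin{proof}
If $R=R'$, the gradients are equal. Otherwise let
$r(s):=d(Q,R\exp(su^\wedge))$ for $0\le s\le d(R,R')$. This geodesic
lies in $\cB$, so $r<\pi$. If $r(s_0)=0$ for some $s_0$, then
$r(s)=|s-s_0|$. If not, $r$ is smooth. On the covering sphere,
$\cos\frac r2$ is a linear function restricted to a great circle, so
$(\cos\frac r2)''=-\frac14\cos\frac r2$. Expanding and using $|r'|\le1$
gives
\[
r''=\tfrac12\cot\tfrac r2\,\bigl(1-(r')^2\bigr)\ge0 .
\]
In both cases $r$ is convex, and so is $\chi\circ r$. Its derivatives at
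the left and right endpoints are $u^\top\nabla_R\varphi$ and
$u^\top\nabla_{R'}\varphi$.
\end{proof}

\subsection{Strong convexity}

A $C^2$ function $F$ is geodesically $\mu$-strongly convex on such a
ball if its second derivative along unit-speed geodesics in the ball is
at least $\mu$. At an interior minimizer $R^*$ the gradient vanishes.
Integrating along the geodesic from $R^*$ to any $R$ in the ball then
gives
\begin{equation}
e(R^*,R)^\top\nabla_RF\ge\mu\,d^2(R,R^*).
\label{eq:sc}
\end{equation}

\subsection{Filippov solutions}

Consider a measurable, locally bounded field of body velocities
$h:\cD\to\RR^{3n}$ on an open set $\cD\subset\SO(3)^n$. Its Filippov
regularization is
\[
\cK[h](x):=\bigcap_{U}\bigcap_{S}\overline{\operatorname{co}}\,
h(U\setminus S),
\]
where $U$ runs over the neighborhoods of $x$ in $\cD$ and $S$ over the
null sets. By Filippov's existence theorem~\cite{filippov,cortes},
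applied in a chart, every point of $\cD$ is the initial value of an
absolutely continuous curve, defined for a positive time, whose body
velocity lies in $\cK[h]$ almost everywhere (a.e.).

\section{Problem Statement and Assumptions}

Agents $1,\dots,n$ have attitudes obeying $\dot R_i=R_i\omega_i^\wedge$.
They are the vertices of a fixed undirected graph $\cG$ with edge set
$\cE$ and neighbor sets $\cN_i$. Sums over $\cE$ count each edge once.
Let $\cC$ be the closed ball with center $R_c$ and radius
$\rho\in(0,\pi/2)$. Agent $i$ knows a cost $f_i$ that is $C^2$ on an
open set $\cO\supset\cC$. The agents are to agree on the solution of
\[
\min_{R\in\cC}\ F(R):=\sum_{i=1}^nf_i(R).
\]

\begin{assumption}[Topology]\label{ass:graph}
$\cG$ is connected.
\end{assumption}

\begin{assumption}[Costs and initial state]\label{ass:cost}
$F$ is geodesically $\mu_F$-strongly convex on $\cC$ for some $\mu_F>0$,
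its minimizer $R^*$ over $\cC$ is an interior point, and all $R_i(0)$
belong to $\cC$. We let $M>0$ be any bound on $\|\nabla_Rf_i\|$ that
holds for all $i$ and all $R\in\cC$.
\end{assumption}

\begin{assumption}[Boundary condition]\label{ass:bdry}
For all $i$ and all $R\in\partial\cC$, we have
$\hat e(R,R_c)^\top\nabla_Rf_i\le0$.
\end{assumption}

These are the hypotheses of~\cite{wr}, except that $\cG$ need not be a
tree.

\section{Protocol and Main Result}

Write $x:=(R_1,\dots,R_n)$ and $e_{ij}:=e(R_i,R_j)$. For gains
$\alpha,\gamma>0$, the protocol of~\cite{wr} is
\begin{equation}
\omega_i=h_i(x):=\alpha\sum_{j\in\cN_i}\sgn(e_{ij})
-\gamma\nabla_{R_i}f_i .
\label{eq:law}
\end{equation}
The field $h$ is measurable and locally bounded on the open set
\[
\cD:=\{x\in\cO^n: d(R_i,R_j)<\pi\text{ for all }\{i,j\}\in\cE\},
\]
which contains $\cC^n$.

\begin{definition}[Solution]
A \emph{solution} is a locally absolutely continuous curve $x$ in $\cD$
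whose body velocity $\omega=(\omega_i)_i$ belongs to $\cK[h](x)$ a.e.
\end{definition}

Disagreement is measured by
\[
W(x):=\sum_{\{i,j\}\in\cE}\|e_{ij}\|,
\]
and we write $W(t)$ for $W(x(t))$. For trees, the following result is
\cite[Theorem~1]{wr}.

\begin{theorem}[Invariance, consensus, and optimization]\label{thm:main}
Under Assumptions~\ref{ass:graph}--\ref{ass:bdry}, the
protocol~\eqref{eq:law} has the following properties.
\begin{enumerate}
\item[(i)] For all $\alpha,\gamma>0$, a solution starts at each point
of $\cC^n$. All maximal solutions starting in $\cC^n$ exist on
$[0,\infty)$ and never leave $\cC^n$.

\item[(ii)] Suppose that
\begin{equation}
\alpha/\gamma>nM/2 .
\label{eq:gain}
\end{equation}
Then for each of these solutions there is a time
\begin{equation}
T^*\le\frac{nW(0)}{2(2\alpha-\gamma nM)}
\label{eq:settle}
\end{equation}
such that $R_1(t)=\dots=R_n(t)=:\bar R(t)$ for all $t\ge T^*$.

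\item[(iii)] Under~\eqref{eq:gain}, the common attitude obeys
\begin{equation}
\dot{\bar R}=\bar R\Bigl(-\frac\gamma n\nabla_{\bar R}F\Bigr)^{\!\wedge}
\label{eq:flow}
\end{equation}
a.e.\ on $[T^*,\infty)$. It is uniquely determined there by
$\bar R(T^*)$, and for all $t\ge T^*$,
\begin{equation}
d(\bar R(t),R^*)\le
d(\bar R(T^*),R^*)\,e^{-\frac{\gamma\mu_F}{n}(t-T^*)} .
\label{eq:rate}
\end{equation}
\end{enumerate}
\end{theorem}

\section{Proof of the Main Result}

\subsection{Filippov structure and summation by parts}

A \emph{selection} at $x\in\cD$ is a family of vectors
$u_{ij}=-u_{ji}\in\Sgn(e_{ij})$, $\{i,j\}\in\cE$. Given a selection,
define $\sigma,g\in\RR^{3n}$ by
\[
\sigma_i:=\sum_{j\in\cN_i}u_{ij},\qquad g_i:=\nabla_{R_i}f_i .
\]
Collecting the two terms that belong to each edge gives, for every test
vector $p=(p_i)_i\in\RR^{3n}$,
\begin{equation}
\boxed{\;-p^\top\sigma=\sum_{\{i,j\}\in\cE}u_{ij}^\top(p_j-p_i).\;}
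\label{eq:parts}
\end{equation}

\begin{lemma}[Form of the velocity]\label{lem:incl}
Along any solution, for a.e.\ $t$ there is a selection at $x(t)$ with
$\omega=\alpha\sigma-\gamma g$.
\end{lemma}

\begin{proof}
Let $A(x)$ be the set of vectors $\alpha\sigma-\gamma g$ given by the
selections at $x$. It is compact and convex, and it contains $h(x)$. The
map $\Sgn$ is bounded with closed graph, and $e_{ij}$ and $g$ are
continuous, so $A$ is upper semicontinuous. Thus, for each
$\varepsilon>0$, all values of $h$ near $x$ lie in the closed
$\varepsilon$-neighborhood of $A(x)$. That neighborhood is convex, so it
contains $\cK[h](x)$. Hence $\cK[h](x)\subset A(x)$.
\end{proof}

We use selections at one instant at a time, so their measurability in
$t$ plays no role.

\subsection{Dissipation bound}

\begin{lemma}[Lower bound on the coupling]\label{lem:gap}
If $x\in\cC^n$ and $W(x)>0$, then every selection at $x$ satisfies
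$\|\sigma\|\ge2/\sqrt n$.
\end{lemma}

\begin{proof}
Take an edge $\{a,b\}$ with $R_a\ne R_b$. On the minimizing geodesic
from $R_a$ to $R_b$, choose a point $Q$ different from all of
$R_1,\dots,R_n$. Then $Q\in\cC$, and $d(Q,\cdot)$ has the unit gradient
$p_i:=\hat e(Q,R_i)$ at each $R_i$. By Lemma~\ref{lem:mono}, every term
on the right of~\eqref{eq:parts} is nonnegative. Since $Q$ lies between
$R_a$ and $R_b$, we have $p_b=u_{ab}=-p_a$, so the term of $\{a,b\}$
equals $2$. Therefore $2\le-p^\top\sigma\le\sqrt n\,\|\sigma\|$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

\begin{proof}
\emph{Step 1: Invariance.}
Fix a closed ball $\cB\subset\cO$ centered at $R_c$ with radius in
$(\rho,\pi/2)$. On $\cB$ define
\[
z(R):=\max\{d(R_c,R)-\rho,\,0\},\qquad\varphi:=\tfrac12z^2 .
\]
The function $\varphi$ is $C^1$. Its gradient is zero on $\cC$ and is
$-z(R)\,\hat e(R,R_c)$ elsewhere. The functions
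$\hat e(R,R_c)^\top\nabla_Rf_i$ are $C^1$ on the compact shell
$\cB\setminus\operatorname{int}\cC$ and nonpositive on $\partial\cC$.
Integrating outward along radial geodesics bounds them above by $Lz(R)$
on the shell, for some constant $L\ge0$. Consequently,
\begin{equation}
-(\nabla_R\varphi)^\top\nabla_Rf_i\le2L\,\varphi(R),\qquad R\in\cB .
\label{eq:drift}
\end{equation}

Solutions from $\cC^n$ exist locally by Filippov's theorem. Let $x$ be a
maximal one, and set $P:=\sum_i\varphi(R_i)$ and
$p_i:=\nabla_{R_i}\varphi$. While $x\in\cB^n$, Lemma~\ref{lem:mono}
and~\eqref{eq:parts} give $p^\top\sigma\le0$. By Lemma~\ref{lem:incl}
and~\eqref{eq:drift},
\[
\dot P=\alpha\,p^\top\sigma-\gamma\,p^\top g\le2\gamma LP
\quad\text{a.e.}
\]
Suppose that $x$ leaves $\cC^n$, and let
$t_0:=\inf\{t:x(t)\notin\cC^n\}$. Then $P(t_0)=0$, and by continuity $x$
stays in $\cB^n$ on some interval $[t_0,t_1]$ with $t_1>t_0$.
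Gr\"onwall's inequality gives $P=0$ on that interval, contrary to the
definition of $t_0$. So $x$ stays in the compact set $\cC^n$, where its
velocity is bounded. If its interval of existence were bounded, $x$
would have a limit in $\cC^n$ and could be continued from there.
Part~(i) follows.

\emph{Step 2: Finite-time consensus.}
Each $\|e_{ij}\|=d(R_i,R_j)$ is locally absolutely continuous in $t$. At
almost every $t>0$, therefore, all of these functions are differentiable
and Lemma~\ref{lem:incl} supplies a selection. At such a time,
\begin{equation}
\tfrac{d}{dt}\|e_{ij}\|=u_{ij}^\top(\omega_j-\omega_i)
\quad\text{on every edge.}
\label{eq:edge}
\end{equation}
For $e_{ij}\ne0$ this is~\eqref{eq:var}. For $e_{ij}=0$ the left side
vanishes, because $\|e_{ij}\|$ is at a minimum. It also equals the right
derivative of $\|e_{ij}\|$, which is
$\|\dot e_{ij}\|=\|\omega_j-\omega_i\|$, so the right side vanishes too.

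Sum~\eqref{eq:edge} over the edges and use~\eqref{eq:parts} with
$p=\omega$. Since $\|g\|\le\sqrt n\,M$,
\begin{equation}
\begin{aligned}
\dot W=-\omega^\top\sigma&=-\alpha\|\sigma\|^2+\gamma\,g^\top\sigma\\
&\le-\|\sigma\|\bigl(\alpha\|\sigma\|-\gamma\sqrt n\,M\bigr).
\end{aligned}
\label{eq:energy}
\end{equation}
If $W>0$, Lemma~\ref{lem:gap} bounds the two factors below by
$2/\sqrt n$ and $(2\alpha-\gamma nM)/\sqrt n$. The latter is positive
by~\eqref{eq:gain}, so
\[
\dot W\le-c,\qquad c:=\tfrac2n(2\alpha-\gamma nM)>0 .
\]
If $W=0$, then $\dot W=0$. Thus $W$ is nonincreasing, and
$W(t)\le W(0)-ct$ as long as $W(t)>0$. It vanishes from some time
$T^*\le W(0)/c$ onward, which is~\eqref{eq:settle}. On a connected
graph, $W=0$ means that all attitudes agree. Part~(ii) follows.

\emph{Step 3: Motion after consensus.}
On $[T^*,\infty)$ all agents follow the curve $\bar R$, so a.e.\ they
share its body velocity $\bar\omega$. Taking $p_1=\dots=p_n$
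in~\eqref{eq:parts} shows that $\sum_i\sigma_i=0$. Summing
$\omega_i=\alpha\sigma_i-\gamma g_i$ over $i$ gives
$n\bar\omega=-\gamma\nabla_{\bar R}F$, which is~\eqref{eq:flow}. This
equation has a $C^1$ right side, so its solution is determined by
$\bar R(T^*)$. Finally, $V:=\frac12d^2(R^*,\bar R)$ satisfies
\[
\dot V=e(R^*,\bar R)^\top\bar\omega\le-\frac{2\gamma\mu_F}{n}V
\quad\text{a.e.}
\]
by~\eqref{eq:sc}. Integrating and taking square roots
gives~\eqref{eq:rate}, and with it part~(iii).
\end{proof}

\begin{remark}[Why clusters are not needed]
In~\cite{wr}, the derivative of $W$ is written as $-s^\top\omega$ with
$s_i=\sum_{j\in\cN_i}\sgn(e_{ij})$. This assigns the value zero to
coincident edges, while the velocity contains unknown values on those
edges. The cluster equations are needed to control the resulting mixed
product $s^\top\sigma$. By~\eqref{eq:edge}, we may instead differentiate
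$W$ using the same selection that produces the velocity, and the mixed
product becomes the square $\|\sigma\|^2$. In Step~1, coincident agents
have equal test vectors, so the unknown values are multiplied by zero.
\end{remark}

\begin{remark}[Trees and cycles]\label{rem:tree}
On a tree, Lemma~\ref{lem:gap} needs no geometry. Delete the edge
$\{a,b\}$, and take $p_i=-u_{ab}$ on the component of $a$ and
$p_i=u_{ab}$ on the component of $b$. The right side
of~\eqref{eq:parts} is then exactly $2$. With cycles, some restriction
on the attitudes is necessary. For a unit vector $v$, the triangle with
$R_k=\exp(\frac{2\pi k}{3}v^\wedge)$, $k=1,2,3$, has $W>0$ and
$\sigma=0$. Lemma~\ref{lem:gap} shows that confinement to $\cC$ is
restriction enough.
\end{remark}

\section{Conclusion}

The theorem of Wang and Ren follows from testing the
identity~\eqref{eq:parts} with a penalty gradient, a distance gradient,
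the velocity, and a constant. The proof needs no cluster dynamics, graph
contraction, or differentiation of a maximum over agents. It also shows
that the protocol can use every edge of a connected network, with the
same gain condition and convergence estimates as on a tree.

\end{document}
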